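# The Monotone Single Index Model Under Repeated Measurements at a Growing Number of Design Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the monotone single index model with repeated measurements, the limiting distribution of the maximum likelihood estimator is known when the number $m$ of design points is fixed. We let $m$ grow at any rate up to the sample size $n$, and allow the dimension $d$ to grow as well. For every design with equal group sizes and every monotone link with values in a fixed compact set, we couple the whole vector of estimation errors with the error of a Gaussian isotonic regression in which the true order is known. If $R$ is the risk of that regression, the mean squared coupling error is at most a constant times $R^{3/4}(d\log m)^{1/4}+d\log m$. Thus, to first order, estimating the order affects neither the distribution nor the risk when $d\log m=o(R)$. This condition is sharp up to the logarithm. We also treat unequal group sizes. For randomly drawn design points the limit is Gaussian, of Poisson–Gaussian type or of Chernoff type, according as $m^3/n$ tends to zero, a positive constant or infinity. Factorial designs with tied index values give a fourth limit, which has infinite variance.

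*AMS (2000) subject classification.* Primary 62G08; Secondary 62G20.

*Keywords and phrases.* Coupling, Isotonic regression, Limiting distribution, Maximum likelihood, Repeated measurements, Single index model.

## 1 Introduction

The monotone single index model keeps the linear predictor of a generalized linear model and requires of the link only that it be increasing. Its maximum likelihood estimator (MLE) needs no tuning parameter. Each candidate index orders the design points, an isotonic regression is fitted along each order, and the best fit is retained. The last step makes distribution theory difficult, because the order is chosen using the same noise that is then isotonized.

Balabdaoui, Durot and Jankowski (2021, Theorem 1) found the limiting distribution when $n$ responses are collected at $m$ fixed design points with fixed means. The error, multiplied by $\sqrt n$, converges to an isotonic regression of Gaussian noise on the level sets of the true mean, along an order selected by that noise. If the means are distinct, the limit is Gaussian. In this setting, points with different means are eventually ordered correctly. That need not happen when $m$ grows.

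For continuous designs in fixed dimension, Balabdaoui, Durot and Jankowski (2019) obtained the rate $n^{1/3}$ for least squares. Limit theorems exist for other estimators of the index, based on score equations; see Balabdaoui, Groeneboom and Hendrickx (2019) and Balabdaoui and Groeneboom (2021). Work on least squares over unions of cones, such as Bellec (2018) and Flammarion et al. (2019), bounds the risk but does not identify the distribution. Much more is known when the order is given. Zhang et al. (2001) and Tang et al. (2012) studied univariate grids, and the latter describe the transition from Gaussian to Chernoff limits at $n^{1/3}$ grid points. See also Wright (1981), Mallick et al. (2023) and, for additive models on lattices, Ren (2026). We know of no corresponding result for repeated measurements with an estimated order.

Our main result extends the Gaussian approximation of Balabdaoui et al. (2021) to growing $m$ and $d$. It is a finite sample bound for the entire error vector. It assumes nothing about the geometry of the design, and the link need not be continuous or strictly increasing. The main new ingredient is a lower bound on the expected likelihood that is lost by using a wrong order.

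Section 2 introduces the model and the estimator. Section 3 states the lower bound, the main theorem and the resulting limit laws. Section 4 discusses their scope. All proofs are in the Supplementary Material at the end of the paper.

## 2 The Model and the Estimator

### 2.1. The Model

Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct, with $m\ge2$. We observe independent responses $Y_{ij}$, $j=1,\dots,n_i$, at $x_i$. Their average is $Y_i$, and $n=\sum_i n_i$. With respect to a measure that may depend on the dispersion $\phi$, the response $Y_{ij}$ has density

$$\exp\left\{\frac{y\,\ell(\mu_i)-B(\ell(\mu_i))}{\phi}\right\},\qquad \mu_i=f_0(\alpha_0^Tx_i).$$

Here $f_0$ is increasing (meaning non-decreasing), $\alpha_0$ is a unit vector and $\ell=(B')^{-1}$. The family is non-degenerate and its natural parameter space is open. The variance at mean $a$ is $\sigma^2(a)=\phi/\ell'(a)$.

We assume that all $\mu_i$ lie in a fixed compact interval $J_0$ of possible means. We also fix a compact interval $J=[a_-,a_+]$ of possible means whose interior contains $J_0$. In finite sample statements, $c$ and $C$ denote positive constants that depend only on the family, $\phi$, $J_0$ and $J$. The design, $d$, $f_0$ and $\alpha_0$ may all vary with $n$. Functions and products of vectors are taken coordinatewise.

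### 2.2. The MLE as a Choice of Order

For a permutation $\pi$, write $v_\pi=(v_{\pi(1)},\dots,v_{\pi(m)})$. Let $\mathcal P$ be the set of $\pi$ such that $\alpha^Tx_{\pi(1)}<\dots<\alpha^Tx_{\pi(m)}$ for some $\alpha$. Ties can be broken by perturbing $\alpha$, so a mean vector $v$ belongs to the model exactly when $v_\pi$ is increasing for some $\pi\in\mathcal P$. These orders correspond to the regions cut out by $\binom m2$ hyperplanes in $\mathbb R^d$, and hence $|\mathcal P|\le m^{2d}$. We label the design points so that the identity is in $\mathcal P$ and $\mu_1\le\dots\le\mu_m$.

For a given $\pi$, the likelihood is maximized by the isotonic regression $\mathrm{iso}(Y_\pi)$ with weights $n_{\pi(i)}$ (Robertson et al., 1988, Section 1.5). Boundary values, such as a fitted probability of zero, are allowed. Let $\hat\pi$ be any measurable maximizer of the profile likelihood over $\mathcal P$. The MLE $\hat\mu$ is given by $\hat\mu_{\hat\pi}=\mathrm{iso}(Y_{\hat\pi})$.

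To state bounds in mean square, we write $\tilde\mu$ for $\hat\mu$ with its coordinates truncated to $J$. The limit laws of Section 3.3 concern $\hat\mu$ itself.

## 3 Asymptotics of the Estimator

### 3.1. The Cost of a Wrong Order

Suppose first that $n_i=r$ for all $i$, where $r=1$ is allowed. Put $\langle u,v\rangle=r\sum_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$. Let $\Pi(y)$ be $\mathrm{iso}(y)$ truncated to $J$. For a standard Gaussian vector $Z\in\mathbb R^m$, define

$$\varepsilon=\sigma(\mu)Z/\sqrt r,\qquad h=\Pi(\mu+\varepsilon)-\mu,\qquad R=E\|h\|^2. \tag{3.1}$$

Thus $h$ is the error of Gaussian isotonic regression along a true order, and $R$ is its risk. In Section B we check the familiar bound

$$R\le C\min(m,n^{1/3}). \tag{3.2}$$

Let $\mathcal M_J$ be the set of increasing vectors in $J^m$. For $y\in\mathbb R^m$, set

$$l(v;y)=\langle\ell(v),y\rangle-r\sum_iB(\ell(v_i)),\qquad \Phi(y)=\max_{v\in\mathcal M_J}l(v;y).$$

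**PROPOSITION 1.** *For every permutation $\pi$,*

$$E\Phi(\mu+\varepsilon)-E\Phi(\mu_\pi+\varepsilon)\ \ge\ c\,\frac{\|\mu_\pi-\mu\|^4}{\|\mu_\pi-\mu\|^2+R}.$$

The inequality has no remainder term. It therefore detects ordering errors that are much smaller than the estimation error itself.

### 3.2. Distribution of the Error Vector

We can now state the main theorem.

**THEOREM 1.** *Let $n_i=r$ for all $i$, and put $t=d\log m$. On an extension of the probability space there is a standard Gaussian vector $Z$, independent of $\hat\pi$, such that $h$ in (3.1) satisfies*

$$E\|\mu_{\hat\pi}-\mu\|^2+E\|(\tilde\mu-\mu)_{\hat\pi}-h\|^2\le C\,(R^{3/4}t^{1/4}+t). \tag{3.3}$$

*Moreover, $E\sum_in_i1\{\hat\mu_i\ne\tilde\mu_i\}\le Ct$. If the variance function is bounded, as for Gaussian and binomial responses, then (3.3) also holds with $\hat\mu$ in place of $\tilde\mu$.*

When $t=o(R)$, the right side of (3.3) is negligible compared with $E\|h\|^2$. As for fixed $m$, the error is then approximated by a Gaussian isotonic regression arranged in a random order. The difference is that the order can now be taken independent of the Gaussian noise. In particular, the triangle inequality gives

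$$E\|\tilde\mu-\mu\|^2=R\,\{1+O((t/R)^{1/8})\}\qquad\text{for }t\le R,$$

uniformly over designs and links.

The restriction on $d$ is sharp up to the logarithm. Take Gaussian responses, distinct means and $2\le d\le m$. Let $x_i=(\mu_i,e_i)$ for $i<d$, where $e_i$ is the $i$-th basis vector of $\mathbb R^{d-1}$, and let $x_i=(\mu_i,0)$ otherwise. The index can place each of the first $d-1$ points anywhere in the order, so $\hat\mu_i=Y_i$ at these points. The risk is therefore at least $(d-1)\phi$, and the approximation fails whenever $d/R\to\infty$. The same construction shows that, without conditions on the design, individual coordinates can behave exceptionally even when $d=2$.

Unequal group sizes add a term to the bound. Write $\bar n=\max_in_i$. Random group sizes are covered by conditioning on them.

**THEOREM 2.** *In each of the following cases, (3.3) holds, with $Z$ independent of $\hat\pi$, after $C(\sqrt{R\beta}+\beta)$ is added to its right side.*

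*(a) We have $\bar n\le(1+\eta)r$, where $r=\min_in_i$ and $\eta\le1$. Here $t=d\log m$ and $\beta=\sqrt\eta\,m$.*

*(b) We have $\bar n\le n^{2/3}$. Here $\mu_i$ and $\tilde\mu_i$ are repeated $n_i$ times to form vectors of length $n$, $\hat\pi$ is the induced order of the observations, and (3.1) is used with $r=1$. Further, $t=d\log n$ and $\beta=\bar n^{1/4}n^{1/6}$.*

By (3.2), the bound in (a) is $o(m)$ if $\eta\to0$ and $t=o(m)$. The bound in (b) is $o(n^{1/3})$ if $\bar n=o(n^{2/3})$ and $t=o(n^{1/3})$.

### 3.3. Limiting Distributions

Let $I$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Let $\mathbb C$ be the maximizer of $\mathbb W(s)-s^2$, where $\mathbb W$ is a two-sided Brownian motion. Let $\dots<\Gamma_{-1}<\Gamma_0=0<\Gamma_1<\dots$ be a unit rate Poisson process with a point added at zero. With independent standard Gaussian variables $Z_j$, $j\in\mathbb Z$, independent of this process, put

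$$\mathbb S_\kappa=\sup_{u\le0}\ \inf_{v\ge0}\ \frac1{v-u+1}\sum_{j=u}^v\left(Z_j+\frac{\Gamma_j}{\kappa}\right).$$

**THEOREM 3.** *Let the group sizes be non-random, with $\bar n/\min_in_i$ bounded. Let the design points be drawn independently from a common distribution under which $f_0(\alpha_0^Tx)$ has a fixed density $p$, continuous on $J_0$ and positive in its interior. Suppose that $n\to\infty$ and $m^3/n\to\gamma\in[0,\infty]$.*

*(i) If $\gamma=0$, then for arbitrary $d$,*
$$\sqrt{n_I}\,(\hat\mu_I-\mu_I)/\sigma(\mu_I)\Rightarrow N(0,1).$$

*(ii) If $0<\gamma<\infty$, $\bar n/\min_in_i\to1$ and $d\log n=o(n^{1/3})$, then*
$$\sqrt{n_I}\,(\hat\mu_I-\mu_I)/\sigma(\mu_I)\Rightarrow\mathbb S_\kappa,\qquad\kappa=\sqrt\gamma\,\sigma(\xi)p(\xi),$$
*where $\xi$ has density $p$ and is independent of $(Z_j,\Gamma_j)_j$.*

*(iii) If $\gamma=\infty$ and $d\log n=o(n^{1/3})$, then*
$$\left\{\frac{n\,p(\mu_I)}{4\sigma^2(\mu_I)}\right\}^{1/3}(\hat\mu_I-\mu_I)\Rightarrow\mathbb C.$$

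*In (i) and (iii), the conditional law given the design and $I$ also converges, in probability. These limits therefore apply at all but $o_p(m)$ of the design points.*

With equal group sizes, $x_I$ may be replaced by the first design point drawn, by exchangeability. Nothing is assumed about the design in directions other than $\alpha_0$.

The limit in (ii) is not standard Gaussian. Indeed, $\mathbb S_\kappa>x$ requires either that the average of $Z_u,\dots,Z_0$ exceeds $x$ for some $u\le-1$, or that both $Z_0>x$ and $Z_0+Z_1+\Gamma_1/\kappa>2x$. Each event has probability $o(P(Z_0>x))$ as $x\to\infty$. In case (iii), $\sqrt{n_I}(\hat\mu_I-\mu_I)\to0$ in probability. Under the conditions of Theorem 3, the Gaussian limit known for fixed $m$ thus persists exactly when $m=o(n^{1/3})$.

Theorem 1 also covers tied index values, which occur in factorial experiments.

**THEOREM 4.** *Fix $d\ge2$. Take the design $\{1/L,2/L,\dots,1\}^d$ with equal group sizes, and $\alpha_0=(1,\dots,1)^T/\sqrt d$. Let $f_0$ be fixed, with derivative bounded away from zero on $[0,\sqrt d]$. Let $N_I$ be the number of observations whose mean is $\mu_I$. If $L\to\infty$ and $L^3/n\to0$, then*

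$$\sqrt{N_I}\,(\hat\mu_I-\mu_I)/\sigma(\mu_I)\Rightarrow Z_0/\sqrt U,$$

*where $U$ is uniform on $(0,1)$ and independent of $Z_0\sim N(0,1)$.*

This is the law that arises at a random position in isotonic regression with a constant mean; compare Soloff et al. (2019). It has infinite variance. It appears here because the MLE breaks the ties instead of pooling them.

## 4 Conclusions

When the risk with known order is large compared with $d\log m$, the distribution theory of the MLE reduces to that of univariate isotonic regression. For fixed $m$ the two quantities are comparable, and the description of tied means remains that of Balabdaoui et al. (2021). Our results cover the growing designs that their theorem excludes. We do not claim that the exponent $3/4$ is optimal. We also leave open the limit for substantially unequal group sizes when $m$ is of exact order $n^{1/3}$.

## Supplementary Material

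### A. Preliminaries

For $v\in\mathcal M_J$, let $k_v(a)=\#\{i:v_i\le a\}$. The derivative of $a\mapsto y\ell(a)-B(\ell(a))$ is $(y-a)\ell'(a)$, so

$$l(v;y)=r\sum_i\{y_i\ell(a_+)-B(\ell(a_+))\}+r\int_J\sum_{i\le k_v(a)}(a-y_i)\,\ell'(a)\,da. \tag{A.1}$$

We use the switch relation of Groeneboom (1985). For $a$ in the interior of $J$, it says that $k_{\Pi(y)}(a)$ is the largest maximizer of $\sum_{i\le k}(a-y_i)$ over $0\le k\le m$. Hence $\Pi(y)$ maximizes $l(\cdot\,;y)$ over $\mathcal M_J$. The case $\ell(a)=a$ shows that $\Pi$ is the projection onto $\mathcal M_J$. The same statements hold with unequal weights.

Strong concavity in $\ell(v)$ and the definition of $\Phi$ give, respectively,

$$\Phi(y)-l(v;y)\ge c\|v-\Pi(y)\|^2\quad(v\in\mathcal M_J), \tag{A.2}$$

$$\Phi(y')-\Phi(y)\le\langle\ell(\Pi(y')),y'-y\rangle. \tag{A.3}$$

Let $|w|_*=\max_k|r\sum_{i\le k}w_i|$. Summation by parts gives $|\langle v,w\rangle|+|\langle\ell(v),w\rangle|\le C|w|_*$ for $v\in\mathcal M_J$. By the projection property, $\delta=\Pi(y+u+w)-\Pi(y)$ satisfies $\|\delta\|^2\le\langle\delta,u+w\rangle$. Therefore

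$$\|\Pi(y+u+w)-\Pi(y)\|^2\le\|u\|^2+C|w|_*. \tag{A.4}$$

By a *Gaussian walk* we mean a walk $S$ with $S_0=0$ and independent centred Gaussian steps whose variances lie in $\sigma^2(J_0)$. The maximal inequality for exponential supermartingales gives

$$E\sup_{j\ge0}(S_j-\lambda j)\le C/\lambda\qquad(\lambda>0). \tag{A.5}$$

We next control truncation, for arbitrary group sizes. Let $B^*$ be the convex conjugate of $B$, and define

$$\Lambda(v)=\sum_in_i\{Y_i\ell(v_i)-B(\ell(v_i))\},$$

$$\mathcal K(y,a)=B^*(y)-y\ell(a)+B(\ell(a))=\int_a^y(y-s)\ell'(s)\,ds.$$

On $J^2$, $\mathcal K(y,a)$ lies between two constant multiples of $(y-a)^2$. The function $\Omega(y)=\min_{a\in J}\mathcal K(y,a)$ is convex, and the minimum is attained at the point of $J$ nearest to $y$. Put $\Theta=\sum_in_i\Omega(\hat\mu_i)$.

**LEMMA 1.** *We have $\Lambda(\tilde\mu)\ge\max_{\mathcal M_J}\Lambda-\Theta$, and*

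$$E\Theta+E\sum_in_i1\{\hat\mu_i\notin J\}\le C(1+\log|\mathcal P|).$$

*Proof.* An isotonic regression equals the average of the data on each of its blocks. Hence the maximum of $\Lambda$ over the model is $\sum_in_iB^*(\hat\mu_i)=\Lambda(\tilde\mu)+\Theta$. This proves the first claim.

Fix $\pi$ and list the individual observations in that order as $y_1,\dots,y_n$. Those whose fitted value under $\pi$ is below $a_-$ form an initial segment, say of length $k$, and $\sum_{j\le k}(a_--y_j)\ge0$. By Jensen's inequality on each block, their total contribution to the two sums in the lemma is at most

$$\sum_{j\le k}\zeta_j,\qquad\zeta_j=1+\Omega(y_j)+A(a_--y_j),$$

for any $A\ge0$.

Now $\Omega(y_j)\le\mathcal K(y_j,Ey_j)$, and $\mathcal K(\cdot,Ey_j)/\phi$ is the Cramér transform of $y_j$. Chernoff's bound gives $P(\Omega(y_j)>\phi x)\le2e^{-x}$. We can thus choose a constant $A$ with $E\zeta_j\le-1$. The $\zeta_j$ have uniformly bounded exponential moments, so $Ee^{\lambda\zeta_j}\le1$ for a constant $\lambda>0$. It follows that $P(\max_k\sum_{j\le k}\zeta_j>x)\le e^{-\lambda x}$. Fitted values above $a_+$ are treated in the same way, starting from the other end. A union bound over $\mathcal P$ finishes the proof. ∎

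### B. Proof of Proposition 1 and of (3.2)

**LEMMA 2.** *For a Gaussian walk $S$ and $H\ge1$,*

$$P\{S_j<(j-H)_+/\sqrt H\text{ for all }j\ge1\}\ge c/\sqrt H.$$

*Proof.* Let $s_0=\max_{J_0}\sigma^2$ and $x=H^{-1/2}$. We have $P(S_1\le-1)\ge c$. Write $S_j-S_1=\sqrt H\,\mathbb W(s_j)$ for $j\ge1$, with $s_j\le s_0j/H$ and $\mathbb W$ independent of $S_1$. On $\{S_1\le-1\}$, it suffices that $\mathbb W(s)<x+(s/s_0-1)_+$ for all $s\ge0$. By reflection,

$$P\Big\{\max_{[0,s_0]}\mathbb W<x,\ \mathbb W(s_0)\le-1\Big\}=P\{-1-2x<\mathbb W(s_0)\le-1\}\ge cx.$$

Independently, $\mathbb W(s_0+s)-\mathbb W(s_0)<1+s/s_0$ for all $s\ge0$ with probability $1-e^{-2/s_0}$. ∎

*Step 1: reduction to a single level.* Fix $a$ in the interior of $J$, different from all $\mu_i$. Put $g_i=\sqrt r(\mu_i-a)$ and $k_0=k_\mu(a)$. For $0\le k\le m$, put

$$W_k=-\sum_{i\le k}\sigma(\mu_i)Z_i,$$

$$V_\pi(k)=\sum_{i\le k}g_{\pi(i)}-\sum_{i\le k_0}g_i=\sum_{i\le k}(g_{\pi(i)})_++\sum_{i>k}(g_{\pi(i)})_-.$$

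Write $V$ for $V_\pi$ at the identity. Then $V$ is convex, it has its minimum $V(k_0)=0$, and $V_\pi\ge V$. Let $\hat k$ maximize $W-V$, and define

$$\delta_a=\min_kV_\pi(k),\qquad\rho_a=EV(\hat k),$$

$$G_a(s)=E\max(W-V)-E\max\{W-(V\vee s)\}.$$

The first term of (A.1) is the same for $\mu+\varepsilon$ and $\mu_\pi+\varepsilon$. Since $V_\pi\ge V\vee\delta_a$,

$$E\Phi(\mu+\varepsilon)-E\Phi(\mu_\pi+\varepsilon)\ge c\sqrt r\int_JG_a(\delta_a)\,da. \tag{B.1}$$

For $v\in\mathcal M_J$, integrating coordinate by coordinate gives

$$\sqrt r\int_JV_\pi(k_v(a))\,da=\tfrac12\|v-\mu_\pi\|^2.$$

Apply this first with the identity permutation and $v=\Pi(\mu+\varepsilon)$. Apply it next with $\pi$ and $v=\Pi(\mu_\pi)$, for which $k_v(a)$ minimizes $V_\pi$. In the second case, the rearrangement inequality gives $\|v-\mu\|\le\|v-\mu_\pi\|$, so $\|\mu_\pi-\mu\|\le2\|v-\mu_\pi\|$. We obtain

$$\sqrt r\int_J\rho_a\,da=\tfrac12R,\qquad\sqrt r\int_J\delta_a\,da\ge\tfrac18\|\mu_\pi-\mu\|^2. \tag{B.2}$$

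*Step 2: the slope of $G_a$.* For $s>0$, the set $F_s=\{k:V(k)\le s\}$ is an interval containing $k_0$. Let $q$ be its cardinality. Let $P_s$ be the probability that $W-(V\vee s)$ has a unique maximizer and that this lies in $F_s$. The function $s\mapsto\max\{W-(V\vee s)\}$ is continuous, piecewise linear and non-increasing. Apart from finitely many $s$, its slope is $-1$ on the event just described. Hence $G_a(\delta)\ge\int_0^\delta P_s\,ds$.

Let $\tau$ be the largest $j\ge1$ such that $|g_{k_0+j}|\le j^{-1/2}$ or $|g_{k_0-j+1}|\le j^{-1/2}$, where only indices in $\{1,\dots,m\}$ are considered. Set $\tau=0$ if there is no such $j$. Beyond distance $\tau$ from $k_0$, the function $V$ grows by at least $(\tau+1)^{-1/2}$ per step.

Put $H=q+\tau$. Starting from any $k\in F_s$ and moving in either direction, after $H$ steps we are outside $F_s$ and more than $\tau$ steps beyond $k_0$. Therefore

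$$V(k\pm j)\vee s\ge s+(j-H)_+/\sqrt H.$$

The walks $W_{k+j}-W_k$ and $W_{k-j}-W_k$ are independent. By Lemma 2, $k$ is the unique maximizer with probability at least $c/H$. Summing over $k\in F_s$ gives

$$P_s\ge c\,q/(q+\tau). \tag{B.3}$$

*Step 3: comparison with $\rho_a$.* We claim that

$$P_s\ge c\,s/(s+\rho_a). \tag{B.4}$$

This follows from (B.3) if $\tau\le1$. Otherwise, by symmetry, suppose that $g_{k_0+\tau}\le\tau^{-1/2}$, so that $V(k_0+\tau)\le\sqrt\tau$. Put $j=\lfloor\tau/2\rfloor$ and $X=W-V$, and let

$$M=\max_{k\le k_0+j}X_k-X_{k_0+j}.$$

Use Doob's inequality for $k\ge k_0-\tau$, and (A.5) with $\lambda=(\tau+1)^{-1/2}$ for smaller $k$. This gives $EM\le C_1\sqrt\tau$, so $M\le2C_1\sqrt\tau$ with probability at least $1/2$.

The variable $X_{k_0+\tau}-X_{k_0+j}$ is independent of $M$. It is Gaussian, with mean at least $-\sqrt\tau$ and variance at least $c\tau$. It therefore exceeds $2C_1\sqrt\tau$ with probability at least $c$. Consequently $P(\hat k>k_0+j)\ge c$, and $\rho_a\ge cV(k_0+j)$.

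By convexity, $V(k_0+i)\le(i/j)V(k_0+j)$ for $0\le i\le j$. Hence

$$q\ge j\min\{1,s/V(k_0+j)\}\ge c\,\tau\min(1,s/\rho_a).$$

Together with (B.3), this proves (B.4).

*Step 4: integration.* From (B.4), $G_a(\delta)\ge c\,\delta^2/(\delta+\rho_a)$. By the Cauchy–Schwarz inequality,

$$\int_J\frac{\delta_a^2}{\delta_a+\rho_a}\,da\ge\frac{(\int_J\delta_a\,da)^2}{\int_J\delta_a\,da+\int_J\rho_a\,da}.$$

Proposition 1 now follows from (B.1) and (B.2). ∎

*Proof of (3.2).* The projection property gives $\|h\|^2\le\langle h,\varepsilon\rangle$, so $R\le E\|\varepsilon\|^2\le Cm$. Also,

$$\langle h,\varepsilon\rangle=\sqrt r\int_J(W_{\hat k}-W_{k_0})\,da,\qquad\int_J|\hat k-k_0|\,da=\sum_i|h_i|.$$

By (A.5), $R\le\sqrt r\,(\lambda E\sum_i|h_i|+C/\lambda)$ for all $\lambda>0$. Optimizing gives $R\le C(rE\sum_i|h_i|)^{1/2}\le C(nR)^{1/4}$, and so $R\le Cn^{1/3}$. ∎

### C. Proofs of Theorems 1 and 2

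We use two published results.

*Sakhanenko (1984); see Zaitsev (2002, Theorem 1).* Let $\xi_1,\dots,\xi_n$ be independent and centred, with $\lambda E|\xi_j|^3e^{\lambda|\xi_j|}\le E\xi_j^2$ for some $\lambda>0$. They can be coupled with independent centred Gaussian variables $\xi_j'$ of the same variances so that, for an absolute constant $c_0>0$,

$$E\exp\Big\{c_0\lambda\max_k\Big|\sum_{j\le k}(\xi_j-\xi_j')\Big|\Big\}\le1+\lambda\Big(\sum_jE\xi_j^2\Big)^{1/2}.$$

*Talagrand (1996).* If the law of $Z'$ has relative entropy $\mathcal H$ with respect to the standard Gaussian law, then $Z'$ can be coupled with a standard Gaussian $Z$ so that $E\sum_i(Z_i'-Z_i)^2\le2\mathcal H$.

Strong approximation was used for isotonic regression by Durot (2002). Transporting a conditioned law is an idea of Marton (1986). Paying for a data-dependent choice by its entropy is as in Russo and Zou (2016).

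Both theorems follow from a statement about approximate maximizers.

**PROPOSITION 2.** *Let $n_i=r$ for all $i$, and let $\mu\in J_0^m$ be increasing. Let $\mathcal P$ be any set of permutations containing the identity, and let $t\ge1\vee\log(m|\mathcal P|)$. Suppose that a random pair $(\hat\pi,\hat v)\in\mathcal P\times\mathcal M_J$ satisfies*

$$E\,l(\hat v;Y_{\hat\pi})\ge E\Phi(Y)-\beta$$

*for some $\beta\ge0$. Then there is a standard Gaussian $Z$, independent of $\hat\pi$, such that*

$$E\|\mu_{\hat\pi}-\mu\|^2+E\|\hat v-\mu_{\hat\pi}-h\|^2\le C(R^{3/4}t^{1/4}+t+\sqrt{R\beta}+\beta).$$

*Proof.* Put $D=E\|\mu_{\hat\pi}-\mu\|^2$ and $Q=\{(R+D+t)t\}^{1/2}$.

*Step 1: a Gaussian vector for each order.* The centred observations satisfy Sakhanenko's condition with a constant $\lambda$, because their means lie in $J_0$. For each $\pi\in\mathcal P$, apply his theorem to the observations listed in the order $\pi$, drawing the Gaussian variables from their conditional law given the data. Averaging within groups gives

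$$Y_\pi=\mu_\pi+\sigma(\mu_\pi)Z^\pi/\sqrt r+e^\pi,$$

where $Z^\pi$ is standard Gaussian, $Ee^\pi=0$ and $E\exp(c|e^\pi|_*)\le Cn$. Thus $\Xi=\max_\pi|e^\pi|_*$ satisfies $E\Xi^2\le C\log^2(n|\mathcal P|)$.

If $r\le m^4$, this gives $E\Xi\le Ct$. If $r>m^4$, use $\|e^\pi\|^2\le4m\Xi^2/r$, $\log|\mathcal P|\le m\log m$ and $n\le r^2$ to obtain $E\max_\pi\|e^\pi\|^2\le C$.

*Step 2: removing the selection.* Let $p_\pi=P(\hat\pi=\pi)$. If $p_\pi>0$, the law of $Z^\pi$ given $\hat\pi=\pi$ has density at most $1/p_\pi$ with respect to the standard Gaussian law. Apply Talagrand's inequality conditionally on each such event. The resulting $Z$ is standard Gaussian given $\hat\pi$, and hence independent of $\hat\pi$. Moreover,

$$E\sum_i(Z_i^{\hat\pi}-Z_i)^2\le2\sum_\pi p_\pi\log(1/p_\pi)\le2t.$$

Define

$$u=\sigma(\mu_{\hat\pi})(Z^{\hat\pi}-Z)/\sqrt r,\qquad w=\{\sigma(\mu_{\hat\pi})-\sigma(\mu)\}Z/\sqrt r.$$

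Since $\sigma$ is Lipschitz on $J_0$, Doob's inequality conditionally on $\hat\pi$ gives $E|w|_*\le C\sqrt D$. Now add $e^{\hat\pi}$ to $w$ if $r\le m^4$, and to $u$ otherwise. Then

$$Y_{\hat\pi}=\mu_{\hat\pi}+\varepsilon+u+w,\qquad E\|u\|^2\le Ct,\qquad E|w|_*\le C(t+\sqrt D). \tag{C.1}$$

By (A.4), the vector $v^*=\Pi(Y_{\hat\pi})$ satisfies

$$E\|v^*-\mu-h\|^2\le C(D+t). \tag{C.2}$$

*Step 3: comparing likelihoods.* By (A.3),

$$\Phi(Y_{\hat\pi})-\Phi(\mu_{\hat\pi}+\varepsilon)\le\langle\ell(v^*)-\ell(\mu),u+w\rangle+\langle\ell(\mu),Y_{\hat\pi}-\mu_{\hat\pi}-\varepsilon\rangle.$$

The first term on the right is at most $C\|v^*-\mu\|\,\|u\|+C|w|_*$. By (C.1) and (C.2), its expectation is at most $CQ$.

For the second term, note that $\langle\ell(\mu),\varepsilon\rangle$ is centred. So is $\langle\ell(\mu_{\hat\pi}),Y_{\hat\pi}-\mu_{\hat\pi}\rangle$, which equals $\langle\ell(\mu),Y-\mu\rangle$. The second term therefore has expectation $EX_{\hat\pi}$, where

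$$X_\pi=\langle\ell(\mu)-\ell(\mu_\pi),Y_\pi-\mu_\pi\rangle.$$

For fixed $\pi$, this is a sum of the centred observations with bounded coefficients. Hence $\log Ee^{\lambda X_\pi}\le C\lambda^2\|\mu_\pi-\mu\|^2$ for $0<\lambda\le c$. Summing over $\mathcal P$ gives

$$E\exp(\lambda X_{\hat\pi}-C\lambda^2\|\mu_{\hat\pi}-\mu\|^2)\le|\mathcal P|.$$

By Jensen's inequality, $EX_{\hat\pi}\le C\lambda D+t/\lambda$. Optimizing in $\lambda$ gives $EX_{\hat\pi}\le CQ$. Thus

$$E\Phi(Y_{\hat\pi})\le E\Phi(\mu_{\hat\pi}+\varepsilon)+CQ. \tag{C.3}$$

Next, $Y'=Y-e^{\mathrm{id}}$ has the law of $\mu+\varepsilon$. By (A.3), $Ee^{\mathrm{id}}=0$ and Step 1,

$$E\Phi(\mu+\varepsilon)-E\Phi(Y)\le-E\langle\ell(\Pi(Y'))-\ell(\mu),e^{\mathrm{id}}\rangle\le C(t+\sqrt R)\le CQ. \tag{C.4}$$

*Step 4: conclusion.* Because $\varepsilon$ is independent of $\hat\pi$, Proposition 1 applies conditionally on $\hat\pi$. The function $x\mapsto x^2/(x+R)$ is convex, so

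$$E\Phi(\mu+\varepsilon)-E\Phi(\mu_{\hat\pi}+\varepsilon)\ge cD^2/(D+R).$$

Combining this with (A.2), (C.3), (C.4) and the hypothesis gives

$$E\|\hat v-v^*\|^2+\frac{D^2}{D+R}\le C(\beta+Q). \tag{C.5}$$

If $D\ge R$, this implies $D\le C(\beta+\sqrt{Dt}+t)$, and so $D\le C(\beta+t)$. If $D<R$, it implies $D^2\le CR(\beta+\sqrt{Rt}+t)$. Since $\sqrt{Rt}\le R^{3/4}t^{1/4}+t$, the asserted bound on $D$ holds in both cases. The remaining bound follows from (C.2), (C.5) and $Q\le\sqrt{Rt}+D+2t$. ∎

*Proof of Theorem 1.* Apply Proposition 2 with $\hat v=\tilde\mu_{\hat\pi}$ and with $3d\log m$ in place of $t$. By Lemma 1 we may take $\beta=Ct$. That lemma also bounds the number of truncated observations. If $\sigma$ is bounded, then $\ell'\ge c$ on the whole range of means, so $\|\hat\mu-\tilde\mu\|^2\le C\Theta$. ∎

*Proof of Theorem 2(a).* Let $Y^\circ$ and $\Lambda^\circ$ be computed from the first $r$ observations in each group. Put $\xi_i=r^{-1}\sum_{j>r}(Y_{ij}-\mu_i)$, so that $E\|\xi\|^2\le C\eta m$. For $v\in J^m$,

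$$\Lambda(v)-\Lambda(\mu)=\sum_in_i\big[\{\ell(v_i)-\ell(\mu_i)\}(Y_i-\mu_i)-\mathcal K(\mu_i,v_i)\big]. \tag{C.6}$$

This differs from $\Lambda^\circ(v)-\Lambda^\circ(\mu)$ by at most

$$C\|v-\mu\|\,\|\xi\|+C\eta\|v-\mu\|^2.$$

From $\Lambda(\tilde\mu)\ge\Lambda(\mu)-\Theta$ and (C.6), we get $E\|\tilde\mu-\mu\|^2\le C(m+t)$. Also $E\|\Pi(Y^\circ)-\mu\|^2\le Cm$. Since $\Lambda(\tilde\mu)\ge\Lambda(\Pi(Y^\circ))-\Theta$, it follows that

$$E\Lambda^\circ(\tilde\mu)\ge E\Phi(Y^\circ)-C(t+\sqrt\eta\,m).$$

Apply Proposition 2 to $Y^\circ$, with $\hat v=\tilde\mu_{\hat\pi}$. ∎

*Proof of Theorem 2(b).* List the observations group by group as $y\in\mathbb R^n$, with mean vector $\nu$. We apply Proposition 2 to $n$ groups of size one and the induced permutations. By Lemma 1, it suffices to show that

$$E\Big\{\Phi(y)-\max_{\mathcal M_J}\Lambda\Big\}\le C\bar n^{1/4}n^{1/6}, \tag{C.7}$$

where the maximum of $\Lambda$ is over vectors of length $m$.

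Let $\mathcal G=\{0,n_1,n_1+n_2,\dots,n\}$ and $X_a(k)=\sum_{i\le k}(a-y_i)$. By (A.1) and its weighted version, the difference in (C.7) equals

$$\int_J\Big(\max_kX_a(k)-\max_{k\in\mathcal G}X_a(k)\Big)\ell'(a)\,da.$$

Fix $a$, and put $\hat k=k_{\Pi(y)}(a)$ and $k_0=k_\nu(a)\in\mathcal G$. Move from $\hat k$ towards $k_0$ until $\mathcal G$ is reached. This takes at most $\bar n$ steps, and does not decrease the mean function of $X_a$.

For $j\in\mathbb Z$, let $\omega_j$ be the oscillation of $k\mapsto\sum_{i\le k}(y_i-\nu_i)$ on $[k_0+(j-1)\bar n,\,k_0+(j+2)\bar n]\cap[0,n]$. The integrand is then at most $C\omega_{\hat j}$, where $\hat j=\lfloor(\hat k-k_0)/\bar n\rfloor$. Doob's inequality gives $E\omega_j^4\le C\bar n^2$.

Put $A=n^{2/3}/\bar n\ge1$. Proposition 2, with only the identity permutation and $\hat v=\Pi(y)$, together with (3.2) gives $E\|\Pi(y)-\nu\|^2\le Cn^{1/3}$. Hence

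$$\int_JE|\hat j|\,da\le C+\bar n^{-1}E\sum_i|\Pi(y)_i-\nu_i|\le CA.$$

For any $\lambda>0$,

$$\omega_{\hat j}\le\lambda(A+|\hat j|)+\sum_j\frac{\omega_j^4}{\lambda^3(A+|j|)^3}.$$

The left side of (C.7) is therefore at most $C(\lambda A+\bar n^2\lambda^{-3}A^{-2})$. The choice $\lambda=\bar n^{1/2}A^{-3/4}$ proves (C.7). ∎

### D. Proofs of Theorems 3 and 4

In this section, constants may also depend on the fixed quantities in the two theorems.

*Proof of Theorem 3(i).* Let $\Delta_i=\min_{j\ne i}|\mu_i-\mu_j|$. Since $p$ is bounded,

$$P(n_I\Delta_I^2\le A)\le C\sqrt{Am^3/n}\to0$$

for every $A>0$. Let $v_i$ be $Y_i$ truncated to $[\mu_i-\Delta_i/2,\,\mu_i+\Delta_i/2]$. Then $v$ is increasing. Given the design, second and fourth moment bounds show that

$$E\,n_i(v_i-Y_i)^2\le C\min\{1,(n_i\Delta_i^2)^{-1}\}.$$

With probability $1-O(m^2/n)$, all $Y_i$ lie in $J$, and then so do all $v_i$ and $\hat\mu_i$. The MLE minimizes $\sum_in_i\mathcal K(Y_i,\cdot)$ over the model, so on this event

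$$\sum_in_i(\hat\mu_i-Y_i)^2\le C\sum_in_i(v_i-Y_i)^2=o_p(m).$$

Thus $\sqrt{n_I}(\hat\mu_I-Y_I)\to0$ in probability. The Berry–Esseen theorem, applied given the design and $I$, completes the proof. ∎

In the remaining cases, Lemma 1 gives $P(\hat\mu_I\ne\tilde\mu_I)\le Ct/n\to0$. Theorems 1 and 2, applied given the design, then reduce the problem to a coordinate of $h$. We treat that coordinate by the classical switching argument.

Fix a rank $k$ and an integer $b$, both depending on $n$, with $rb\to\infty$. With $W$ as in Section B, put

$$\psi_n(s)=\frac{\sqrt{rb}\,(\mu_{k+\lceil bs\rceil}-\mu_k)}{\sigma(\mu_k)},\qquad\mathbb W_n(j/b)=\frac{W_{k+j}-W_k}{\sigma(\mu_k)\sqrt b}.$$

For fixed $x$ and large $n$, the switch relation gives, almost surely,

$$\frac{\sqrt{rb}\,h_k}{\sigma(\mu_k)}\le x\iff\arg\max_s\Big\{\mathbb W_n(s)+xs-\int_0^s\psi_n\Big\}\ge0. \tag{D.1}$$

Here $s$ ranges over the points $j/b$ with $0\le k+j\le m$.

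Suppose that $\psi_n(A)\ge x+1$ and $\psi_n(-A)\le x-1$ for some $A$ and all large $n$. Monotonicity of $\psi_n$ and (A.5) then show that the maximizer is bounded in probability. It is therefore enough to find the limit of the process on compact sets. Where $\psi_n$ stays bounded, the steps of $\mathbb W_n$ have variance $\{1+o(1)\}/b$. When $\psi_n$ is random and independent of $Z$, we apply these remarks conditionally, along almost surely convergent subsequences or Skorokhod representations.

*Proof of Theorem 3(ii).* The rank $K=\hat\pi^{-1}(I)$ is uniform, and independent of the design and $Z$. By Theorem 2(a),

$$rE(\tilde\mu_I-\mu_I-h_K)^2+rE(\mu_I-\mu_K)^2\to0.$$

The variable $\mu_K$ has density $p$. Given $\mu_K=y$, the other means form an independent sample from $p$. After centring at $y$ and scaling by $\sqrt r/\sigma(y)$, they converge to a Poisson process with rate

$$\kappa=\lim m\,p(y)\sigma(y)/\sqrt r=\sqrt\gamma\,p(y)\sigma(y).$$

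Take $b=1$ in (D.1). Then $(\psi_n(j))_j\Rightarrow(\Gamma_j/\kappa)_j$, and the process converges to the two-sided walk with increments $x-Z_j-\Gamma_j/\kappa$. Its maximizer is almost surely unique. It is non-negative exactly when, for every $u\le0$, there is $v\ge0$ with $\sum_{j=u}^v(x-Z_j-\Gamma_j/\kappa)\ge0$. This is the event $\mathbb S_\kappa\le x$. ∎

*Proof of Theorem 3(iii).* Here $\bar n\le Cn/m=o(n^{2/3})$, so Theorem 2(b) applies. Write $\nu$ for the mean vector of length $n$. Draw an observation uniformly from group $I$, and let $K$ be its rank in the estimated order. Given the design, the data and $Z$, each value of $K$ has probability at most $C/n$. Hence

$$E(\tilde\mu_I-\mu_I-h_K)^2+E(\mu_I-\nu_K)^2=o(n^{-2/3}). \tag{D.2}$$

Since $Z$ is independent of $\hat\pi$ given the design, it remains standard Gaussian given the design, $I$ and $K$.

Use (D.1) for $\nu$, with $r=1$, $b=\lfloor n^{2/3}\rfloor$ and $k=K$. We claim that, for every $s$,

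$$\psi_n(s)-s/\{\sigma(\nu_K)p(\nu_K)\}\to0\quad\text{in probability}.$$

Because the probabilities of $K$ are at most $C/n$, it suffices to prove this when $K$ is the true rank of a uniformly drawn observation. Condition on its group and its mean $y$. The number of observations with mean in $(y,y+z/\sqrt b\,]$ has expectation $\{1+o(1)\}p(y)zb$ and variance $O(\bar nb)=o(b^2)$. The same holds to the left of $y$, and at most $\bar n=o(b)$ observations have mean $y$. The claim follows by inversion.

With $\kappa=\sigma(y)p(y)$, the limit process in (D.1) is $\mathbb W(s)+xs-s^2/(2\kappa)$. By translation and Brownian scaling, its maximizer has the law of $\kappa x+(2\kappa)^{2/3}\mathbb C$. As $\mathbb C$ is symmetric, the limiting probability in (D.1) is $P\{(4/\kappa)^{1/3}\mathbb C\le x\}$.

Thus the conditional law of $\{np(\nu_K)/(4\sigma^2(\nu_K))\}^{1/3}h_K$, given the design, $I$ and $K$, converges in probability to that of $\mathbb C$. Both forms of the assertion now follow from (D.2), the continuity of $\sigma$, and the continuity and positivity of $p$ inside $J_0$. ∎

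*Proof of Theorem 4.* The vector $\mu$ has at most $dL$ level sets, each with at most $m/L$ points. Distinct values of $\mu$ differ by at least $c/L$.

The vector $h$ is increasing on each level set, and $\|h\|^2\le\langle h,\varepsilon\rangle$. So $\|h\|$ is at most the norm of the vector obtained by isotonizing $\varepsilon$ separately on each level set. The isotonic regression of $b$ independent standard Gaussian variables has expected squared Euclidean norm $\sum_{j\le b}1/j$; see Soloff et al. (2019). Hence $R\le CL\log L$, and the right side of (3.3) is $O(L^{3/4}\log L)=o(L)$.

With $K=\hat\pi^{-1}(I)$, it follows that

$$E(\tilde\mu_I-\mu_I-h_K)^2+E(\mu_I-\mu_K)^2=o(L/n).$$

In particular, $P(\mu_I\ne\mu_K)\to0$. Let $b$ be the size of the level set of $K$. Since $N_I\le n/L$, it remains to find the limit of $\sqrt{rb}\,h_K/\sigma(\mu_K)$.

For $\delta>0$ we have $P(b\le\delta m/L)\le d\delta$. Thus $b\to\infty$ and $\sqrt{rb}/L\to\infty$ in probability. In (D.1), $\psi_n$ vanishes on the level set, and $|\psi_n|\ge c\sqrt{rb}/L$ outside it. By (A.5), the points outside the level set change the suprema on either side of zero by $o_p(1)$.

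The position of $K$ within its level set is uniform and independent of $Z$. The probability in (D.1) therefore tends to $P(\vartheta\ge U)=E\vartheta$, where $\vartheta$ maximizes $\mathbb W(s)+xs$ on $[0,1]$. By Sparre Andersen's identity (Bertoin, 1996, Chapter VI), $\vartheta$ has the law of the time that this process spends above zero on $[0,1]$. Hence

$$E\vartheta=\int_0^1P\{\mathbb W(s)+xs>0\}\,ds=\int_0^1P(Z_0\le x\sqrt s)\,ds=P(Z_0/\sqrt U\le x).\qquad∎$$
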